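\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{illustration}{Illustration}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Rvan}{\mathcal{R}_{12}^{\mathrm{van}}}

\begin{document}
\title{Corner Points of the Rate Region for\\Function Computation on the Diamond Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the diamond network, two relays each observe a private message and receive information about a third, shared message. A terminal must compute a function of all three. Tripathy and Ramamoorthy gave an outer bound to the rate region of zero-error variable-length codes on this network. We ask how much one relay must transmit when the other is held to its least possible rate, with the edges leaving the shared source unconstrained. For independent memoryless messages on finite alphabets, we answer this with a single-letter formula that holds for every demand function. The answer is the same under zero error and under vanishing error.

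The formula identifies the demand functions for which the outer bound on the two relay rates is exact. Fixing the shared message turns the function into a table, and the bound is exact if and only if any two of these tables are isomorphic or have no value in common. For uniform messages, deciding this is polynomial-time equivalent to graph isomorphism, and computing a corner point is NP-hard. We do not determine the boundary between the two corner points for a general function.
\end{abstract}

\section{Introduction}
A network that has to deliver a function of its data can often communicate less than one that has to deliver the data. The usual model is a directed acyclic graph with noiseless edges, in which some nodes observe memoryless messages and one terminal wants a \emph{demand function} of them. The object of study is the region of rate tuples, one rate for each edge, at which the demand can be met.

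If the graph is a tree and the messages are independent, each edge can be treated separately. Two values of the upstream messages are equivalent if they have the same effect on the function, and the edge carries the equivalence class \cite{appuswamy,kowshik}. This description fails once a message has two paths to the terminal, as in the diamond network of Figure \ref{fig:net}. There the message $X_3$ can reach both relays $s_1$ and $s_2$. The relays can use it to coordinate the meaning of their codewords, and the terminal need not learn it.

Tripathy and Ramamoorthy \cite{TR18} studied variable-length codes on this network for an arbitrary demand function. They bounded the relay rates $R_1$ and $R_2$ individually, by numbers that we call $\gamma_1$ and $\gamma_2$, and they bounded $R_1+R_2$. They showed that their outer bound is exact for the sum over $GF(2)$.

Two questions arise. If $s_2$ is held to the rate $\gamma_2$, how much must $s_1$ send? For which functions is the outer bound the whole rate region? In this paper we answer both for every demand function of independent messages on finite alphabets. The answers depend on how well the tables $f(\cdot,\cdot,x_3)$ can be superimposed by rearranging their columns. The sizes of the equivalence classes do not record this information.

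\subsection{Related work}
Cut-set bounds for fixed-length codes were developed in \cite{appuswamy,huang,guang19}. Average rates were considered in \cite{kowshik}, and on the diamond network in \cite{TR16,TR18}. The strongest general bounds on average rates that we know of are due to Guang, Yang and Zhang \cite{GYZ}. They use clique entropies to bound the total rate across a cut of an arbitrary network. Bounds on total rates cannot locate the corner points in general. In fact, for some functions no finite list of linear inequalities can do so (Remark \ref{rem:slope}).

When both relays know $X_3$, our problem is an instance of distributed computation from two correlated sources \cite{KM,HK}. With vanishing error, the least rate of one encoder when the other is unconstrained was found by Orlitsky and Roche \cite{OR}. The whole region is known in special cases, including independent sources and partially invertible functions \cite{ST}. Han and Kobayashi \cite{HK} classified the functions for which the Slepian--Wolf \emph{inner} bound is exact for all positive sources; see \cite{KW,watanabe} for later developments. Theorem \ref{thm:tight} below is a classification in the same spirit for an \emph{outer} bound. To our knowledge, neither it nor the corner point formula has appeared before.

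Several ingredients of our proofs are known. Kuzuoka and Watanabe \cite{KW} prove converses by running a decoder on modified inputs and collecting the outputs. Conditionally independent copies are a standard source of entropy inequalities \cite{ZY}. The idea that a weighted table is determined by its random subtables comes from the theory of graph limits \cite{lovasz}. The closest technical antecedent is \emph{compression with actions}, due to Zhao, Chia and Weissman \cite{ZCW}. Our formula has the shape of their Corollary 1, and we use their choice of auxiliary random variable. In their problem the available actions are part of the model. Here the main task is to show that an arbitrary block encoder at $s_2$, when its rate is $\gamma_2$, can do no better than choose among finitely many actions at each component.

\subsection{Main contributions}
The messages are independent, memoryless and finite-valued throughout. A \emph{slice} is a table $f(\cdot,\cdot,x_3)$.
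\begin{itemize}
\item We give a single-letter formula for both corner points of the region of relay rates $(R_1,R_2)$, for every demand function (Theorem \ref{thm:corner}). The code has zero error, and the converse allows vanishing error.
\item We show that the outer bound of \cite{TR18} on $(R_1,R_2)$ is exact if and only if any two slices are isomorphic or have no value in common (Theorem \ref{thm:tight}). Both relays can operate at their minimum rates together if and only if all slices are isomorphic (Corollary \ref{cor:extreme}). We also classify the functions for which the zero-error bound on all four edges is exact (Theorem \ref{thm:four}).
\item For uniform messages, we show that deciding exactness of the bound on $(R_1,R_2)$ is equivalent to graph isomorphism, and that computing a corner point is NP-hard (Theorem \ref{thm:complexity}).
\item We evaluate the formula in closed form for several functions, including the running example of \cite{TR18}. For one family, the best way of superimposing the slices must be chosen after looking at the shared message.
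\end{itemize}
Section \ref{sec:model} gives the model and the known outer bound. Section \ref{sec:corner} determines the corner points, and Section \ref{sec:tight} derives the classifications. Section \ref{sec:examples} treats examples, and Section \ref{sec:conclusion} lists open problems.

\section{Problem formulation}\label{sec:model}
\begin{figure}
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[v,label=above:$X_3$] (c) at (0,1.2) {$s_3$};
\node[v,label=left:$X_1$] (a) at (-1.4,0) {$s_1$};
\node[v,label=right:$X_2$] (b) at (1.4,0) {$s_2$};
\node[v] (t) at (0,-1.2) {$t$};
\draw[->] (c)--(a); \draw[->] (c)--(b); \draw[->] (a)--(t); \draw[->] (b)--(t);
\end{tikzpicture}
\caption{The diamond network.\label{fig:net}}
\end{figure}
The messages $X_1,X_2,X_3$ are independent, and $X_j$ has a strictly positive p.m.f.\ $P_j$ on a finite set $\cA_j$. The demand function is $f:\cA_1\times\cA_2\times\cA_3\to\cB$ with $\cB$ finite, and $F\triangleq f(X_1,X_2,X_3)$. Node $s_j$ observes a block $X_j^k=(X_j^{(1)},\ldots,X_j^{(k)})$ of i.i.d.\ copies of $X_j$, and the terminal wants the block $F^k$ of function values. Logarithms are binary, and $h$ is the binary entropy function. The model of \cite{TR18} is the case of uniform messages on a common alphabet $\cA$, with all rates divided by $\log|\cA|$.

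For $c\in\cA_3$, \emph{slice} $c$ is the table $f(\cdot,\cdot,c)$, with rows indexed by $\cA_1$ and columns by $\cA_2$.

\subsection{Variable-length codes}
A code of block length $k$ assigns to the four edges the strings
\begin{equation*}
\bm Z_{3u}=\phi_{3u}(X_3^k),\qquad \bm Z_u=\phi_u(X_u^k,\bm Z_{3u}),\qquad u=1,2,
\end{equation*}
over a finite alphabet $\cZ$ with $|\cZ|\ge2$. It also has a decoder $\psi$ with values in $\cB^k$. Its error probability is $\Pr\{\psi(\bm Z_1,\bm Z_2)\ne F^k\}$. We write $\ell(\cdot)$ for the length of a string.

\begin{definition}\label{def:region}
The region $\cR$ consists of the tuples $(R_{31},R_{32},R_1,R_2)$ for which some sequence of zero-error codes with $k\to\infty$ satisfies $\limsup \frac1k\E\ell(\bm Z_e)\log|\cZ|\le R_e$ on every edge $e$. Its projection on $(R_1,R_2)$ is $\cR_{12}$. If the error probability is only required to tend to zero, the projection is denoted by $\Rvan$.
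\end{definition}

Among distributions on the nonnegative integers with a given mean, the geometric distribution has the largest entropy. Hence any random string satisfies
\begin{equation}\label{eq:length}
H(\bm Z)\le \E\ell(\bm Z)\log|\cZ|+H(\ell(\bm Z))\le \E\ell(\bm Z)\log|\cZ|+\log(1+\E\ell(\bm Z))+2 .
\end{equation}
Conversely, a prefix-free code describes any finite random variable using at most one symbol more than its entropy, on average. We may therefore let the edges carry arbitrary finite random variables and replace the condition in Definition \ref{def:region} by $\limsup H(\bm Z_e)/k\le R_e$. We do so from now on. Entropies add when codes are used on disjoint blocks, so $\cR$ and $\cR_{12}$ are convex.

\subsection{The known outer bound}
Let
\begin{equation*}
C_1\triangleq f(X_1,\cdot,X_3),\qquad C_2\triangleq f(\cdot,X_2,X_3),\qquad g(X_3)\triangleq f(\cdot,\cdot,X_3)
\end{equation*}
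be the row, the column and the table selected by the messages, each regarded as an array of function values. Put $\gamma_u\triangleq H(C_u|X_3)$. Let $\cO_{12}$ be the set of pairs with
\begin{equation}\label{eq:outer}
R_1\ge\gamma_1,\qquad R_2\ge\gamma_2,\qquad R_1+R_2\ge\gamma_1+\gamma_2+I(X_3;F).
\end{equation}
Let $\cO$ be the set of nonnegative tuples that satisfy \eqref{eq:outer} and $R_{31}+R_{32}\ge H(g(X_3))$.

This is the outer bound of \cite{TR18}, written in terms of entropies. Given $X_3$, the variable $C_u$ identifies the equivalence class of $X_u$ used there. Their $\gamma$ is thus our $\gamma_u$, and their $\alpha$ is $H(C_1,C_2|F,X_3)$. Since $(C_1,C_2,X_3)$ determines $F$, their sum-rate bound $H(F)+\alpha$ equals $\gamma_1+\gamma_2+I(X_3;F)$. We need the following routine extension to nonuniform messages and vanishing error, which is proved in Appendix \ref{app:outer}.

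\begin{lemma}\label{lem:outer}
Every sequence of codes with vanishing error satisfies $H(\bm Z_u|X_3^k)\ge k\gamma_u-o(k)$ for $u=1,2$. Moreover $\cR_{12}\subseteq\Rvan\subseteq\cO_{12}$ and $\cR\subseteq\cO$.
\end{lemma}

\begin{example}\label{eg:latin}
Let $X_1,X_2$ be uniform on $\{0,1,2,3\}$ and let $X_3$ be a uniform bit. Consider two demand functions. The first is $x_1+x_2+x_3\bmod4$. The second is $x_1+x_2\bmod 4$ if $x_3=0$, and the bitwise exclusive-or of $x_1$ and $x_2$ if $x_3=1$. All the slices are Latin squares, so for both functions $\cO_{12}$ is the quadrant $R_1,R_2\ge2$. The first function can plainly be computed at rates $(2,2)$. We shall see that for the second, the least $R_1$ compatible with $R_2=2$ is $5/2$.
\end{example}

\section{Corner points of the rate region}\label{sec:corner}
A relay $s_2$ that operates at rate $\gamma_2$ has no rate left for describing $X_3$. Each of its codewords must therefore make sense in many slices at once. This suggests the following definition.

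\begin{definition}
An \emph{alignment} is a p.m.f.\ $\pi$ on vectors $v=(v_c)_{c\in\cA_3}\in\cA_2^{\cA_3}$ under which every coordinate $v_c$ has distribution $P_2$. The \emph{aligned row} of $(x,c)\in\cA_1\times\cA_3$ is the function
\begin{equation*}
r_\pi(x,c):\supp\pi\to\cB,\qquad v\mapsto f(x,v_c,c).
\end{equation*}
\end{definition}
A vector $v$ selects one column from each slice. As $v$ runs over $\supp\pi$, the coordinate $v_c$ takes every value in $\cA_2$. Consequently,
\begin{equation}\label{eq:A}
\text{for fixed $\pi$ and $c$, the aligned row $r_\pi(x,c)$ and the row $f(x,\cdot,c)$ determine each other.}
\end{equation}
Rows from different slices, however, may become equal once they are aligned.

\begin{illustration}\label{ill:cycle}
Our running example has uniform messages $X_1,X_2\in\{0,1\}$ and $X_3\in\mathbb Z_m$, where $m\ge3$ is odd, and
\begin{equation}\label{eq:cycle}
f(x_1,x_2,x_3)=(x_1+x_3\bmod m,\ x_1\oplus x_2).
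\end{equation}
Here $\gamma_1=\gamma_2=1$ and $I(X_3;F)=\log m-1$, so $(\log m,1)$ is a corner of $\cO_{12}$. Only the pairs $(1,c)$ and $(0,c+1)$ can have the same aligned row, and they do exactly when $v_{c+1}=v_c\oplus1$ on $\supp\pi$. Since $m$ is odd, this cannot hold for every $c$. The alignment with $v_c=v_0\oplus(c\bmod2)$ for $0\le c<m$ satisfies it for all $c$ but one. It gives $H(r_\pi(X_1,X_3))=\log m+1/m$, whereas $H(C_1)=\log m+1$.
\end{illustration}

The relays may also choose the alignment after looking at $X_3$.

\begin{definition}
An \emph{alignment rule} consists of a finite random variable $W$, jointly distributed with $X_3$ so that $(W,X_3)$ is independent of $X_1$, and an alignment $\pi_w$ for every value $w$. With $U\triangleq r_{\pi_W}(X_1,X_3)$, define
\begin{equation}\label{eq:rho}
\rho_1\triangleq\min\big[I(W;X_3)+H(U|W)\big]=\gamma_1+\min I(X_3;W,U),
\end{equation}
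where the minima are over alignment rules. Define $\rho_2$ by exchanging the roles of $X_1$ and $X_2$.
\end{definition}

The two expressions agree because $H(U|W,X_3)=\gamma_1$ by \eqref{eq:A}. To see that the minimum is attained, let $\Phi_\pi(p)$ be the value of $H(X_3|r_\pi(X_1,X_3))$ when $X_3$ has p.m.f.\ $p$. It depends on $\pi$ only through $\supp\pi$, so $\Phi\triangleq\max_\pi\Phi_\pi$ is the maximum of finitely many continuous functions. If $p_w$ is the p.m.f.\ of $X_3$ given $W=w$, then $H(X_3|W,U)=\sum_w\Pr\{W=w\}\Phi_{\pi_w}(p_w)$. Therefore
\begin{equation}\label{eq:envelope}
\rho_1=\gamma_1+H(X_3)-\overline\Phi(P_3),
\end{equation}
where $\overline\Phi$ is the upper concave envelope of $\Phi$. The graph of $\Phi$ is compact and connected. By the Fenchel--Eggleston--Carath\'eodory theorem \cite[App.~A]{EGK}, the minimum is attained by a $W$ with at most $|\cA_3|$ values.

\begin{theorem}\label{thm:corner}
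Let the messages be independent and finite-valued, and let $f$ be any demand function.
\begin{enumerate}
\item[(a)] $(\rho_1,\gamma_2)\in\cR_{12}$.
\item[(b)] There are $K,\kappa>0$, depending only on $P_2$, $|\cA_1|$ and $|\cA_3|$, such that every $(R_1,R_2)\in\Rvan$ satisfies
\begin{equation}\label{eq:family}
R_1+n(R_2-\gamma_2)\ge\rho_1-K2^{-\kappa n}\qquad\text{for all integers }n\ge1 .
\end{equation}
\end{enumerate}
Hence, in both $\cR_{12}$ and $\Rvan$, the least value of $R_2$ is $\gamma_2$, and the least $R_1$ compatible with it is $\rho_1$. Symmetrically, the other corner point is $(\gamma_1,\rho_2)$.
\end{theorem}

The last assertions follow from (a), from Lemma \ref{lem:outer}, and from letting $n\to\infty$ in (b). We prove (a) and (b) in the next two subsections.

\subsection{A zero-error code}
We use the strong functional representation lemma of Li and El Gamal \cite[Thm.~1]{LEG}. It states that a pair $(A,B)$ of finite random variables can be realized with $B$ a function of $(A,Q)$, where $Q$ is independent of $A$ and $H(B|Q)\le I(A;B)+\log(I(A;B)+1)+4$. The encoder at $s_2$ uses rejection sampling, as in \cite{HJMR}.

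\begin{IEEEproof}[Proof of Theorem \ref{thm:corner}(a)]
Node $s_3$ sends $X_3^k$ to both relays. Take an optimal alignment rule and apply the representation lemma to $k$ i.i.d.\ copies $(X_3^k,W^k)$, with $Q$ independent of all the messages. Let $U^k$ be the resulting block of aligned rows. Then
\begin{equation*}
H(W^k,U^k|Q)\le H(W^k|Q)+H(U^k|W^k)\le k\rho_1+O(\log k).
\end{equation*}
Fix a value of $Q$ for which the entropy of $(W^k,U^k)$ obeys this bound. Now $W^k$ is a function of $X_3^k$, and both relays know it. Relay $s_1$ sends $\bm Z_1=(W^k,U^k)$.

For each possible value $\bm w$ of $W^k$, draw an infinite i.i.d.\ list of blocks $(v^{(1)},\ldots,v^{(k)})$ from $\prod_i\pi_{w^{(i)}}$. Suppose that $X_2^k=\bm x$ and $X_3^k=\bm c$. Relay $s_2$ consults the list for $W^k$ and sends the index $J$ of the first block with
\begin{equation}\label{eq:match}
f\big(\cdot,v^{(i)}_{c^{(i)}},c^{(i)}\big)=f\big(\cdot,x^{(i)},c^{(i)}\big)\qquad\text{for all }i.
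\end{equation}
Every coordinate of every alignment has distribution $P_2$. So the probability that a given block satisfies \eqref{eq:match} equals the conditional probability of the observed value of $C_2^k$ given $X_3^k=\bm c$. The index $J$ is geometric with this parameter. Jensen's inequality, followed by averaging over the messages, gives $\E\log J\le H(C_2^k|X_3^k)=k\gamma_2$.

Fix lists for which this bound holds. Then $J$ is finite for every message tuple. Applying \eqref{eq:length} to the binary expansion of $J$ gives $H(J)\le k\gamma_2+O(\log k)$.

The terminal finds the selected block from $(W^k,J)$ and outputs $U^{(i)}(v^{(i)})$ for each $i$. This value is $f(X_1^{(i)},v^{(i)}_{c^{(i)}},c^{(i)})$, which equals $F^{(i)}$ by \eqref{eq:match}.
\end{IEEEproof}

\subsection{Lower bound on the conditional entropy}
For the converse we run the encoder at $s_2$ on $n$ independent messages and decode each of its outputs against the same $\bm Z_1$. At every component, this reveals $n$ entries of the row of $X_1$, at positions that the terminal may not know. The next lemma shows that such a sample costs almost as much to describe as an aligned row.

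\begin{lemma}\label{lem:single}
There are $K,\kappa>0$, depending only on $P_2$, $|\cA_1|$ and $|\cA_3|$, with the following property. Let $T=(T_1,\ldots,T_n)$ have i.i.d.\ components with distribution $P_2$, and let $W$ be a finite random variable such that $(W,X_3,T)$ is independent of $X_1$. Then $S\triangleq(f(X_1,T_j,X_3))_{j=1}^n$ satisfies
\begin{equation*}
I(W;X_3)+H(S|W)\ge\rho_1-K2^{-\kappa n}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
For a nonempty set $\Sigma\subseteq\cA_2^{\cA_3}$, let
\begin{equation*}
d(\Sigma)\triangleq\min_{\nu}\max_{c\in\cA_3}\|\nu_c-P_2\|_\infty ,
\end{equation*}
where $\nu$ ranges over the compact set of p.m.f.s supported inside $\Sigma$, and $\nu_c$ is the marginal of coordinate $c$. Thus $d(\Sigma)=0$ exactly when $\Sigma$ contains the support of an alignment. There are finitely many sets $\Sigma$, so we can fix $\eta>0$ such that
\begin{equation}\label{eq:round}
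d(\Sigma)\le\eta\quad\Longrightarrow\quad d(\Sigma)=0 .
\end{equation}
Call a sequence in $\cA_2^n$ \emph{good} if its empirical distribution is within $\eta$ of $P_2$ in the maximum norm. By Hoeffding's inequality, the probability $\beta$ that $T$ is not good is at most $2|\cA_2|\exp(-2n\eta^2)$. Assume for now that this bound is less than $1$, and fix a good sequence $t_0$.

Let $T'=T$ if $T$ is good and $T'=t_0$ otherwise. Define $S'$ from $T'$ in the way that $S$ is defined from $T$. If $T$ is good then $S'=S$, and otherwise $S'$ is a fixed function of $(X_1,X_3)$. Hence
\begin{equation}\label{eq:delta}
H(S'|W)\le H(S|W)+\delta,\qquad \delta\triangleq h(\beta)+\beta\log(|\cA_1||\cA_3|).
\end{equation}

Now condition on $W=w$, so that $X_3$ has p.m.f.\ $p_w$. Draw a random map $\tau$ from $\cA_3$ to good sequences, independently of $(X_1,X_3)$, such that $\tau(c)$ has the distribution of $T'$ given $(W,X_3)=(w,c)$. If $p_w(c)=0$, put $\tau(c)=t_0$. Then $(X_1,X_3,\tau(X_3))$ has the same conditional distribution as $(X_1,X_3,T')$. Conditioning on $\tau$ cannot increase entropy, so some value $\tau_w$ of $\tau$ satisfies
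\begin{equation}\label{eq:fixtau}
H(S'|W=w)\ge H\Big(\big(f(X_1,\tau_w(X_3)_j,X_3)\big)_{j=1}^n\,\Big|\,W=w\Big).
\end{equation}

Consider the $n$ vectors $v[j]\triangleq(\tau_w(c)_j)_{c\in\cA_3}$. If $j$ is chosen uniformly, coordinate $c$ of $v[j]$ has the empirical distribution of the good sequence $\tau_w(c)$. By \eqref{eq:round}, the set $\{v[1],\ldots,v[n]\}$ contains the support of an alignment $\pi_w$. The value of $r_{\pi_w}(X_1,X_3)$ at a point $v[j]$ of this support is the $j$th entry of the sequence on the right of \eqref{eq:fixtau}. So the aligned row is a function of that sequence.

The variable $W$ and the alignments $\pi_w$ therefore form an alignment rule with $H(U|W)\le H(S'|W)$. By \eqref{eq:rho} and \eqref{eq:delta}, $I(W;X_3)+H(S|W)\ge\rho_1-\delta$. Since $h(\beta)\le2\sqrt\beta$, the quantity $\delta$ decays exponentially in $n$. Finally, $\rho_1\le\log(|\cA_1||\cA_3|)$, so enlarging $K$ covers the finitely many $n$ that were excluded.
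\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:corner}(b)]
Take a sequence of codes with vanishing error and $\limsup H(\bm Z_u)/k\le R_u$. The integer $n$ stays fixed as $k\to\infty$. Let $X_2^k[1],\ldots,X_2^k[n]$ be independent copies of $X_2^k$, independent of $(X_1^k,X_3^k)$, and put
\begin{equation*}
\bm Y\triangleq\big(\phi_2(X_2^k[j],\bm Z_{32})\big)_{j=1}^n,\qquad
S^{(i)}\triangleq\big(f(X_1^{(i)},X_2^{(i)}[j],X_3^{(i)})\big)_{j=1}^n .
\end{equation*}
The $n$ codewords in $\bm Y$ are conditionally i.i.d.\ given $X_3^k$. By Lemma \ref{lem:outer},
\begin{equation}\label{eq:leak}
I(X_3^k;\bm Y)\le nH(\bm Z_2)-nH(\bm Z_2|X_3^k)\le kn(R_2-\gamma_2)+o(k).
\end{equation}
For every $j$, the triple $(X_1^k,X_2^k[j],X_3^k)$ has the distribution of the true messages. Hence $S^k=(S^{(1)},\ldots,S^{(k)})$ can be decoded from $(\bm Z_1,\bm Y)$ with vanishing error probability. Fano's inequality gives
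\begin{equation}\label{eq:fano}
H(\bm Z_1)\ge I(\bm Z_1;S^k|\bm Y)\ge H(S^k|\bm Y)-o(k).
\end{equation}

As in \cite{ZCW}, we use past outputs and future states as the auxiliary variable:
\begin{equation*}
W_i\triangleq\big(\bm Y,\ S^{(1)},\ldots,S^{(i-1)},\ X_3^{(i+1)},\ldots,X_3^{(k)}\big).
\end{equation*}
The quantity $H(S^{(1)},\ldots,S^{(i)},X_3^{(i+1)},\ldots,X_3^{(k)}|\bm Y)$ changes by $H(S^{(i)}|W_i)-H(X_3^{(i)}|W_i)$ when its index goes from $i-1$ to $i$. Summing these changes and adding $kH(X_3)$, we obtain
\begin{equation}\label{eq:telescope}
H(S^k|\bm Y)+I(X_3^k;\bm Y)=\sum_{i=1}^k\Big[H(S^{(i)}|W_i)+I(W_i;X_3^{(i)})\Big].
\end{equation}
The variable $W_i$ is a function of $X_3^k$, the copies of $X_2^k$, and $X_1^{(1)},\ldots,X_1^{(i-1)}$. These are jointly independent of $X_1^{(i)}$. Lemma \ref{lem:single} therefore applies with $T=(X_2^{(i)}[j])_{j=1}^n$, and each summand in \eqref{eq:telescope} is at least $\rho_1-K2^{-\kappa n}$. By \eqref{eq:leak} and \eqref{eq:fano}, the left side of \eqref{eq:telescope} is at most $kR_1+kn(R_2-\gamma_2)+o(k)$. This proves \eqref{eq:family}.
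\end{IEEEproof}

\begin{remark}
Theorem \ref{thm:corner} also gives the corner points when the relays observe finite messages $Y_1,Y_2$ that are only conditionally independent given $X_3$. Write $Y_u=a_u(X_u,X_3)$ with $X_1,X_2,X_3$ independent and finite. Any code for $(Y_1,Y_2,X_3)$ is then a code for $(X_1,X_2,X_3)$, once $X_3^k$ is sent to both relays. Conversely, relay $s_u$ can sample $X_u$ from $(Y_u,X_3)$ using a finite private random seed. Every value of the seeds turns a zero-error code into a zero-error code, and the resulting entropies are no larger on average. By convexity, the two problems have the same region $\cR_{12}$.
\end{remark}

\section{Tightness of the outer bound}\label{sec:tight}
\subsection{The two relay rates}
\begin{definition}
Give the rows and columns of a slice the weights $P_1$ and $P_2$. To \emph{reduce} a weighted table, merge equal rows and merge equal columns, adding their weights. Two slices are \emph{isomorphic} if their reductions agree, weights included, after a permutation of the rows and a permutation of the columns. The entries are not relabeled.
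\end{definition}
If $X_1$ and $X_2$ are uniform, this says that the slices themselves differ by a permutation of the rows and a permutation of the columns.

\begin{lemma}\label{lem:iso}
(a) If $r_\pi(X_1,c)$ and $r_\pi(X_1,c')$ have the same distribution for some alignment $\pi$, then slices $c$ and $c'$ are isomorphic. (b) There is an alignment under which the distribution of $r_\pi(X_1,c)$ depends only on the isomorphism class of slice $c$.
\end{lemma}
\begin{IEEEproof}
(a) Form a table whose rows are the possible values $r$ of $r_\pi(X_1,c)$, weighted by their probabilities. Its columns are the vectors $v\in\supp\pi$, weighted by $\pi$, and its entries are $r(v)$. By \eqref{eq:A}, its rows correspond to the merged rows of slice $c$. Its column $v$ is column $v_c$ of that slice, and $v_c$ has distribution $P_2$. So the table has the same reduction as slice $c$. The same table arises from $c'$.

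(b) For each isomorphism class, identify the reductions of its slices with one reference table. Draw a column of this table according to its weight. For each $c$ in the class, draw $v_c$ from $P_2$ conditioned on the set of columns of slice $c$ that were merged into the drawn column. Treat different classes independently. Each $v_c$ then has distribution $P_2$, and $v$ determines the drawn columns. The function $r_\pi(x,c)$ depends only on the class of $c$ and on the row of the reference table that corresponds to $(x,c)$. When $x=X_1$, that row is distributed according to the weights of the reference table.
\end{IEEEproof}

\begin{theorem}\label{thm:tight}
For independent finite-valued messages, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cR_{12}=\cO_{12}$.
\item[(ii)] $\Rvan=\cO_{12}$.
\item[(iii)] Any two slices of $f$ are isomorphic or have no value in common.
\end{enumerate}
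\end{theorem}
\begin{IEEEproof}
Lemma \ref{lem:outer} shows that (i) implies (ii).

Assume (ii). By Theorem \ref{thm:corner}, $\rho_u\le\gamma_u+I(X_3;F)$ for $u=1,2$. Take an optimal alignment rule for $\rho_1$. Given $(W,X_1,X_3)$, draw $V$ from $\pi_W$, and let
\begin{equation*}
F'\triangleq U(V)=f(X_1,V_{X_3},X_3).
\end{equation*}
The variable $V_{X_3}$ has distribution $P_2$ and is independent of $(W,X_1,X_3)$. So $(X_3,F')$ is distributed as $(X_3,F)$. Also $X_3-(W,U)-F'$ is a Markov chain, which gives
\begin{equation*}
\rho_1-\gamma_1=I(X_3;W,U,F')=I(X_3;F)+I(X_3;W,U|F').
\end{equation*}
The last term must vanish, so $X_3-F'-(W,U)$ is a Markov chain as well. Let $\mu_b$ be the p.m.f.\ of $X_3$ given $F=b$. The two chains together show that
\begin{equation}\label{eq:posterior}
\Pr\{X_3=\cdot\mid W=w,U=r\}=\mu_b
\end{equation}
whenever $(w,r)$ has positive probability and $b$ is a value of the function $r$.

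Given $(x,c)$, choose $w$ with $\Pr\{W=w,X_3=c\}>0$ and take $r=r_{\pi_w}(x,c)$. The values of $r$ are the entries of the row $f(x,\cdot,c)$. By \eqref{eq:posterior}, $\mu_b$ is constant as $b$ runs along any row. The same argument for $\rho_2$ shows that it is constant along any column. It is therefore constant on each slice.

Suppose that slices $c$ and $c'$ share a value $b$. Then $\mu\triangleq\mu_b$ is the constant for both slices, and $\mu(c),\mu(c')>0$. Fix $w$ with $\Pr\{W=w,X_3=c\}>0$. For every $r$,
\begin{equation*}
\mu(c)\Pr\{W=w,U=r,X_3=c'\}=\mu(c')\Pr\{W=w,U=r,X_3=c\}.
\end{equation*}
This is trivial if both probabilities vanish. Otherwise $r$ is an aligned row of one of the two slices, and \eqref{eq:posterior} applies. Summing over $r$ shows that $\Pr\{W=w,X_3=c'\}>0$. After normalizing, we find that $r_{\pi_w}(X_1,c)$ and $r_{\pi_w}(X_1,c')$ have the same distribution. Lemma \ref{lem:iso}(a) gives (iii).

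Finally, assume (iii), and let $L$ be the isomorphism class of slice $X_3$. It is a function of $X_3$ and also a function of $F$, so $H(L)\le I(X_3;F)$. With $W$ constant and the alignment of Lemma \ref{lem:iso}(b), we have the Markov chain $X_3-L-U$. Hence $\rho_1\le\gamma_1+H(L)\le\gamma_1+I(X_3;F)$, and likewise for $\rho_2$. By Theorem \ref{thm:corner}, both corners of $\cO_{12}$ belong to $\cR_{12}$. Convexity gives (i).
\end{IEEEproof}

By \eqref{eq:rho}, the excess $\rho_1-\gamma_1$ lies between $0$ and $H(X_3)$. Both extremes can be recognized from the function table.

\begin{corollary}\label{cor:extreme}
(a) $(\gamma_1,\gamma_2)\in\cR_{12}$ if and only if all slices are isomorphic. The same holds for $\Rvan$. (b) $\rho_1=\gamma_1+H(X_3)$ if and only if $f(x,X_2,c)$ and $f(x',X_2,c')$ have different distributions for all $x,x'\in\cA_1$ and all $c\ne c'$.
\end{corollary}
\begin{IEEEproof}
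(a) By Theorem \ref{thm:corner}, the pair is achievable exactly when some rule has $I(X_3;W,U)=0$. This happens exactly when some alignment makes the distribution of $r_\pi(X_1,c)$ the same for all $c$. Now apply Lemma \ref{lem:iso}.

(b) If $V$ is drawn from $\pi$, then $r_\pi(x,c)(V)$ is distributed as $f(x,X_2,c)$. Under the stated condition, $(W,U)$ therefore determines $X_3$ in every rule. If the condition fails for $(x,c)$ and $(x',c')$, couple $v_c$ and $v_{c'}$ so that $f(x,v_c,c)=f(x',v_{c'},c')$ always, and draw the other coordinates independently. Then $r_\pi(x,c)=r_\pi(x',c')$, so $H(X_3|U)>0$ with $W$ constant.
\end{IEEEproof}

For instance, take uniform bits, with $f=x_1$ if $x_3=0$ and $f=x_2$ if $x_3=1$. The outer bound is the quadrant $R_1,R_2\ge1/2$, while part (b) gives $\rho_1=3/2$. The bound can thus miss a corner point by the whole of $H(X_3)$.

\begin{remark}\label{rem:slope}
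Put $R_2=\gamma_2+\xi$ with $\xi>0$ small. Taking $n=\lceil\kappa^{-1}\log(1/\xi)\rceil$ in \eqref{eq:family} gives $R_1\ge\rho_1-O(\xi\log(1/\xi))$. The logarithm cannot be removed. Let $f=x_2\oplus x_3$, with $X_3$ a uniform bit and $\Pr\{X_2=1\}=1/3$. Then $\gamma_2=h(1/3)$, and $\rho_1=1$ by Corollary \ref{cor:extreme}(b). In the Ahlswede--K\"orner--Wyner scheme \cite[Sec.~10.4]{EGK}, $s_1$ describes $X_3^k$ with Hamming distortion $\epsilon$, and $s_2$ compresses $F^k$ given that description. Since $s_2$ knows the description, this can be done with zero error. The rates are $R_1=1-h(\epsilon)$ and $R_2=h((1+\epsilon)/3)=\gamma_2+O(\epsilon)$. So the only line that supports $\cR_{12}$ at $(\rho_1,\gamma_2)$ is $R_2=\gamma_2$, and no finite list of valid linear inequalities locates this corner.
\end{remark}

\subsection{All four rates}
The bound $\cO$ allows either edge leaving $s_3$ to have rate zero. Its exactness is therefore a stronger requirement, and it has a direct characterization.

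\begin{theorem}\label{thm:four}
For independent finite-valued messages, $\cR=\cO$ if and only if each of $C_1$ and $C_2$ is independent of $X_3$. For uniform $X_1$ and $X_2$, this means that any two slices differ by a permutation of the rows alone, and also by a permutation of the columns alone.
\end{theorem}
\begin{IEEEproof}
In a zero-error code, $(\bm Z_1,\bm Z_{32})$ determines $C_1^k$, since one can run $\phi_2$ and $\psi$ for every value of $X_2^k$. Hence $R_1+R_{32}\ge H(C_1)$ on $\cR$. The set $\cO$ has points with $R_{32}=0$ and $R_1=\gamma_1$. So $\cR=\cO$ forces $H(C_1|X_3)\ge H(C_1)$, and likewise for $C_2$.

Conversely, let $C_1$ be independent of $X_3$. All slices then have the same set of rows. Call two elements of $\cA_2$ equivalent if every row in this set takes the same value at both. In every slice, this is the relation of having equal columns, so the class of $X_2$ has entropy $\gamma_2$. Let $s_3$ send $g(X_3)$ to $s_1$, let $s_1$ send $C_1$, and let $s_2$ send the class of $X_2$. This achieves $(H(g(X_3)),0,\gamma_1,\gamma_2)$. If $C_2$ is also independent of $X_3$, then $(0,H(g(X_3)),\gamma_1,\gamma_2)$ is achievable too. Every point of $\cO$ dominates a convex combination of these two tuples.
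\end{IEEEproof}

For uniform messages in any finite group, the product $x_1x_3x_2$ satisfies this condition. This extends the $GF(2)$ example of \cite{TR18}. The product $x_3x_1x_2$ in a nonabelian group has isomorphic slices, so $\cR_{12}=\cO_{12}$. However, a column $x\mapsto cxy$ occurs in the slice of the identity element only if $c$ is central. For this function $\cR\ne\cO$.

\subsection{Computational complexity}
The formula for $\rho_1$ takes a simple form when there are two slices.

\begin{lemma}\label{lem:two}
Let $|\cA_3|=2$, let $X_1$ and $X_2$ be uniform, and suppose that the rows within each slice are distinct. Let $M$ be the largest number of rows that the two slices have in common after the columns of one are permuted. Then
\begin{equation*}
\rho_1=\log|\cA_1|+\Big(1-\frac{M}{|\cA_1|}\Big)H(X_3).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $M_\pi$ be the number of aligned rows common to the two slices under $\pi$. Each has probability $1/|\cA_1|$ in both slices, and every other aligned row reveals $X_3$. So $\Phi_\pi(p)=M_\pi H(p)/|\cA_1|$. The matrix $|\cA_2|\pi$ is doubly stochastic, and by Birkhoff's theorem its support contains the graph of a permutation. Hence $M_\pi\le M$, with equality when $\pi$ is uniform on the graph of a best permutation. Thus $\Phi(p)=MH(p)/|\cA_1|$, which is concave, and \eqref{eq:envelope} gives the claim.
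\end{IEEEproof}

For the second function in Example \ref{eg:latin}, the rows $x_1=0$ and $x_1=2$ are common to both slices. Any three rows of the table modulo $4$ include two whose entries are related by the $4$-cycle $b\mapsto b+1$. Any two rows of the exclusive-or table are related by an involution of the values. Permuting columns preserves these relations, so $M=2$ and $\rho_1=5/2$.

\begin{theorem}\label{thm:complexity}
Let the messages be independent and uniform, and let $f$ be given by its table.
\begin{enumerate}
\item[(a)] Deciding whether $\cR_{12}=\cO_{12}$ is polynomial-time equivalent to graph isomorphism. This remains true for Boolean-valued $f$ with $\cA_1=\cA_2=\cA_3$.
\item[(b)] Computing $\rho_1$ to within $1/(3|\cA_1|)$ is NP-hard, even for Boolean-valued $f$ with $|\cA_3|=2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Encode a slice as a graph with one vertex for each row, each column and each cell, joining every cell to its row and its column. Give the rows one color and the columns another, and color each cell by its entry. Isomorphism of colored graphs reduces to graph isomorphism, so condition (iii) of Theorem \ref{thm:tight} can be checked with polynomially many isomorphism tests.

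Conversely, take two simple graphs, each with $N$ vertices and $a\ge1$ edges, and let $q=\max(N,a)$. Pad their vertex--edge incidence matrices with zeros to size $q\times q$. Use the first as one slice and the second as the other $q-1$ slices. All slices contain the value $1$. So (iii) holds exactly when the padded matrices differ by row and column permutations, that is, when the graphs are isomorphic.

(b) Take a simple graph with $N\ge5$ vertices and $a\ge N$ edges. Let the first slice be its $a\times N$ edge--vertex incidence matrix. Let the second consist of the $N$ incidence vectors of the edges of an $N$-cycle, followed by $a-N$ distinct rows with three ones each. Such rows exist because $a\le\binom N2\le\binom N3$. Then $M=N$ exactly when the graph has a Hamiltonian cycle. By Lemma \ref{lem:two}, $\rho_1=\log a+1-M/a$, so an estimate within $1/(3a)$ determines $M$.
\end{IEEEproof}

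\section{Evaluation of the corner points}\label{sec:examples}
\subsection{Example demand function: the ternary function of \cite{TR18}}
The running example of \cite[Table~I]{TR18} has uniform ternary messages and the slices
\begin{equation*}
\begin{bmatrix}0&2&1\\1&0&2\\2&1&0\end{bmatrix},\qquad
\begin{bmatrix}0&0&0\\0&0&0\\1&0&0\end{bmatrix},\qquad
\begin{bmatrix}1&1&0\\1&1&1\\1&1&1\end{bmatrix}.
\end{equation*}
Here $\gamma_1=\gamma_2=\log3-4/9$. Every row and column of the first slice contains all three values. Those of the second have a majority of zeros, and those of the third have a majority of ones. Corollary \ref{cor:extreme}(b) and its transpose give $\rho_1=\rho_2=2\log3-4/9$. In the ternary units of \cite{TR18}, the least $R_1$ at $R_2=\gamma_2\approx0.7196$ is approximately $1.7196$. The outer bound gives approximately $1.0529$.

\subsection{Example demand function: arithmetic sum}
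Let the alphabets be any finite sets of integers, with any positive p.m.f.s, and let $f=x_1+x_2+x_3$. Then $\gamma_u=H(X_u)$. Under every alignment, the least value of $r_\pi(x,c)$ is $x+c+\min\cA_2$. Hence $I(X_3;W,U)\ge I(X_3;X_1+X_3)$. Equality holds when $W$ is constant and all coordinates of $v$ are equal. The corner points are therefore $(H(X_1+X_3),H(X_2))$ and $(H(X_1),H(X_2+X_3))$. At each of them it suffices to send $X_3$ to one relay.

\subsection{Example demand function: the odd cycle}
For the function \eqref{eq:cycle}, Appendix \ref{app:cycle} shows that
\begin{equation}\label{eq:cos}
\rho_1=\log m-\log\cos\frac{\pi}{m+2},
\end{equation}
while the best rule with $W$ independent of $X_3$ has value $\log m+1/m$. For $m=3$ these are approximately $1.891$ and $1.918$, and the outer bound gives approximately $1.585$. So the auxiliary variable in \eqref{eq:rho} is needed.

In the optimal rule, $W$ tells the relays where to cut the cycle, and the cut tends to lie far from $X_3$. Describing $W$ costs less than it saves, and the excess over the outer bound falls from $1/m$ to $\Theta(1/m^2)$. The same quadratic saving on an odd cycle underlies Raz's counterexample to strong parallel repetition \cite{raz}.

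\section{Conclusions and future work}\label{sec:conclusion}
For independent finite-valued messages on the diamond network, we found both corner points of the region of relay rates for every demand function. We used them to decide when the outer bound of \cite{TR18} is exact. The converse rests on one observation. A codeword sent at the minimum rate reveals almost nothing about the shared message, so the terminal can be given many such codewords at negligible cost.

Several questions remain. We have not determined the boundary between the corner points when condition (iii) of Theorem \ref{thm:tight} fails. In particular, we have not characterized the functions for which the sum-rate bound in \eqref{eq:outer} is met at some point of the region. Our code also sends all of $X_3$ to both relays, and it would be useful to know the least rates $(R_{31},R_{32})$ at which a corner point can be reached.

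\appendices
\section{Proof of Lemma \ref{lem:outer}}\label{app:outer}
\begin{IEEEproof}
By symmetry take $u=2$. Fix $n$, and let $\Xi$ consist of $n$ independent copies $X_1^k[1],\ldots,X_1^k[n]$ of $X_1^k$, independent of the messages. Put $G^{(i)}=(f(X_1^{(i)}[j],X_2^{(i)},X_3^{(i)}))_{j=1}^n$. From $(\bm Z_2,X_3^k,\Xi)$ one can run $\phi_1$ and $\psi$ for every copy, and so recover $G^k$ with vanishing error probability. By Fano's inequality,
\begin{equation*}
H(\bm Z_2|X_3^k)=H(\bm Z_2|X_3^k,\Xi)\ge H(G^k|X_3^k,\Xi)-o(k).
\end{equation*}
Let $q_n$ be the probability that $n$ independent samples from $P_1$ include every element of $\cA_1$. When the samples at component $i$ do so, $G^{(i)}$ determines $C_2^{(i)}$ given $\Xi$. The components are independent, so $H(G^k|X_3^k,\Xi)\ge kq_n\gamma_2$. Since $n$ is arbitrary and $q_n\to1$, the first claim follows. It gives $R_u\ge\gamma_u$.

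The codewords $\bm Z_1$ and $\bm Z_2$ are conditionally independent given $X_3^k$. Therefore
\begin{equation*}
H(\bm Z_1)+H(\bm Z_2)\ge H(\bm Z_1,\bm Z_2)=H(\bm Z_1|X_3^k)+H(\bm Z_2|X_3^k)+I(X_3^k;\bm Z_1,\bm Z_2).
\end{equation*}
By Fano's inequality the last term is at least $kI(X_3;F)-o(k)$, which proves \eqref{eq:outer}. Finally, in a zero-error code the pair $(\bm Z_{31},\bm Z_{32})$ determines the output for every value of $(X_1^k,X_2^k)$. It therefore determines $g(X_3^{(i)})$ for all $i$, and so $R_{31}+R_{32}\ge H(g(X_3))$.
\end{IEEEproof}

\section{Calculation for equation \eqref{eq:cos}}\label{app:cycle}
We first show that if $D$ takes values in $\{1,\ldots,m\}$ and is independent of the uniform bit $X_1$, then
\begin{equation}\label{eq:path}
\max_{P_D} H(D|D+X_1)=\log(2\cos\theta),\qquad\theta\triangleq\frac{\pi}{m+2},
\end{equation}
where the sum is over the integers. Let $\sigma_j=\sin j\theta$. Then $\sigma_0=\sigma_{m+2}=0$ and $\sigma_{j-1}+\sigma_{j+1}=2\sigma_j\cos\theta$. So for $1\le j\le m+1$, the numbers
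\begin{equation*}
\lambda(j|j)=\frac{\sigma_{j+1}}{2\sigma_j\cos\theta},\qquad \lambda(j-1|j)=\frac{\sigma_{j-1}}{2\sigma_j\cos\theta}
\end{equation*}
define a p.m.f.\ $\lambda(\cdot|j)$ on $\{1,\ldots,m\}$. For every $d$ in this set, $\lambda(d|d)\lambda(d|d+1)=(2\cos\theta)^{-2}$. Since relative entropy is nonnegative,
\begin{equation*}
H(D|D+X_1)\le-\E\log\lambda(D|D+X_1)=\log(2\cos\theta).
\end{equation*}
If $P_D(d)$ is proportional to $\sigma_d\sigma_{d+1}$, then $\lambda$ is the true conditional p.m.f.\ of $D$ given $D+X_1$, and equality holds. This proves \eqref{eq:path}.

By Illustration \ref{ill:cycle}, every alignment has a \emph{cut} $w\in\mathbb Z_m$ at which the aligned rows of $(1,w)$ and $(0,w+1)$ differ. Write $X_3=w+D\bmod m$ with $D\in\{1,\ldots,m\}$. The aligned row determines $D+X_1$ modulo $m$, and it distinguishes $D+X_1=1$ from $D+X_1=m+1$. So it determines $D+X_1$. By \eqref{eq:path}, $\Phi\le\log(2\cos\theta)$ everywhere, and hence $\overline\Phi(P_3)\le\log(2\cos\theta)$.

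Rotating the alignment of Illustration \ref{ill:cycle} gives, for each $w$, an alignment whose only cut is $w$. Under it the aligned row and $D+X_1$ determine each other. Let $W$ be uniform on $\mathbb Z_m$, let $D$ be independent of $W$ with the optimal distribution in \eqref{eq:path}, and put $X_3=W+D\bmod m$. Then $X_3$ is uniform and $H(X_3|W,U)=\log(2\cos\theta)$. By \eqref{eq:envelope}, $\rho_1=1+\log m-\log(2\cos\theta)$, which is \eqref{eq:cos}.

If $W$ is instead independent of $X_3$, then for each of its values the corresponding $D$ is uniform. Hence $H(U|W)\ge H(D+X_1)=\log m+1/m$, and the alignment of Illustration \ref{ill:cycle} attains this value.
\end{document}
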